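# Intervals Are Not Enough: Certified Near-Optimal Control of Linear Models with Epistemic Uncertainty and Regular Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

An uncertain physical parameter is unknown, but it does not change during a run. Abstractions into interval Markov decision processes (iMDPs) let it change at every step, so they may certify probability zero when probability one is achievable. We close this gap for linear models with $d$ uncertain parameters, polyhedral finite-horizon reach-avoid specifications, and i.i.d. noise known only through samples. Our method returns a randomized finite-memory controller and a probability threshold. With a chosen confidence, the threshold holds for all parameter values, whatever the noise distribution. If the noise satisfies a regularity condition with given constants, the threshold is also within $\varepsilon$ of the best worst-case probability of *any* controller. Every density of finite Fisher information is regular, including multimodal and heavy-tailed ones. For these densities and fixed dimensions, the controller uses $(\kappa/\varepsilon)^d$ bits of memory up to polylogarithmic factors, where $\kappa$ measures the shape of the noise. For fixed $\kappa$ and $\varepsilon$, synthesis is then quasi-polynomial in the horizon. We prove that $\Omega((\kappa/\varepsilon)^d)$ bits are necessary in the worst case.

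## 1 Introduction

**Two kinds of uncertainty.** Process noise is *aleatoric*: it is drawn afresh at every step. An imprecisely known mass is *epistemic*: it has one value, and we have no distribution over it. A safety certificate must cover both, ideally without assuming a parametric form for the noise.

**Finite abstractions.** Badings et al. (2023) give such certificates for linear models whose matrices lie in a polytope. From noise samples, they build an iMDP with $L$ regions and $M$ actions, in which each interval has confidence $1-2\beta$. Their main result (Theorem 2) states that, with confidence $1-2\beta LM$, the derived controller achieves at least the robust value of the iMDP.

**Intervals are not enough.** This theorem does not say how far its threshold is from the optimum. In fact, the gap can equal one for every partition and sample size (Sect. 7). The iMDP guards against a parameter that is chosen anew at each step, whereas a controller can learn a constant parameter from the states it observes.

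**Problem statement.** We therefore ask for a two-sided, probably approximately correct (PAC) guarantee.

> **Problem.** From noise samples, compute a controller and a threshold such that, with a chosen confidence, the controller meets the threshold under every parameter value, and no controller can guarantee more than the threshold plus $\varepsilon$.

**Remembering the evidence.** An optimal controller depends on the likelihood of each parameter value. For general noise, this function has no finite-dimensional description. Storing it on a fine grid, or storing the history, takes polynomially many bits in the horizon, and hence exponentially many abstract states. We instead store it on a coarse grid that zooms in as parameter values are ruled out. Whenever the coarse grid would cause a noticeable error, the observations are informative enough to trigger the next zoom. This leads to two results for polyhedral safe and goal sets.

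**1) Sound and near-optimal thresholds.** Our threshold is sound for every noise distribution, and $\varepsilon$-optimal if the noise is close to a regular density with given constants (Theorem 3). Every density qualifies for suitable constants. For fixed dimensions, accuracy, and regularity constants, the number of memory bits is polylogarithmic in the horizon.

**2) A matching lower bound.** For noise of finite Fisher information, our memory bound is optimal up to polylogarithmic factors, jointly in the accuracy and the shape constant, for every number of parameters (Theorem 4).

**Contributions.** We strengthen the correctness theorem of Badings et al. (2023) to a near-optimality theorem, and we determine the memory that this requires. Unlike theirs, our controllers use memory and randomization. Our results are theoretical, and we do not optimize constants.

### Related Work

**Sampling-based abstractions.** Badings et al. (2022) construct iMDPs from noise samples when the parameters are known. Tighter uncertainty sets are developed by Gracia et al. (2024) and Gracia and Lahijanian (2025). The closest optimality results are those of Gracia and Lahijanian (2026a,b), who prove that set-valued abstractions converge under refinement, also when built from data. They cover nonlinear dynamics, but concern a single system that is known or can be sampled offline. They do not optimize the worst case over a hidden, constant parameter.

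**Models with a hidden parameter.** Learning while controlling goes back to Feldbaum (1960). Our finite model is a multi-environment MDP (Raskin and Sankur 2014; Bordais and Raskin 2026), for which adaptive planning is PSPACE-hard in general (Steimle, Kaufman, and Denton 2021). Arumugam and Singh (2022) plan over quantized beliefs. A recent preprint (arXiv:2612.16353) relates the robust value under static uncertainty to Bayes-adaptive control. Hayashi and Tan (2018) determine the asymptotic size of approximate sufficient statistics for i.i.d. data. We need a non-asymptotic statistic that is updated online and works under every controller.

**Techniques.** Local Hellinger coverings are due to Le Cam (1973), and square roots of likelihood ratios are a standard tool (Zhang 2006). Our grids use barycentric spanners (Awerbuch and Kleinberg 2008), and our phases resemble the determinant doubling of Abbasi-Yadkori, Pál, and Szepesvári (2011). The linear program combines the sequence form (Koller, Megiddo, and von Stengel 1994) with multi-objective model checking (Etessami et al. 2008). The lower bound is inspired by the index problem (Kremer, Nisan, and Ron 1999) and the needle problem (see Lovett and Zhang 2023). It uses a selection-bias argument in the style of Russo and Zou (2016).

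## 2 Problem Statement

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. The total variation distance is $\mathrm{TV}$, and the Hellinger distance is given by $H^2(\mu,\mu')=1-\int\sqrt{d\mu\,d\mu'}$. Both are metrics, neither increases under a measurable map, and $H^2\le \mathrm{TV}\le\sqrt2H$. If the one-step laws of two processes are within $t$ in total variation after every history, then stepwise coupling shows that their $K$-step laws are within $Kt$.

### Linear Models with Constant Unknown Parameters

The state $x_k\in\mathbb R^n$ evolves as
$$x_{k+1}=A(\alpha)x_k+B(\alpha)u_k+\eta_k,\qquad A(\alpha)=\sum_{i=1}^r\alpha_iA_i,\quad B(\alpha)=\sum_{i=1}^r\alpha_iB_i. \tag{1}$$
The input $u_k$ lies in a convex polytope $\mathcal U\subset\mathbb R^m$. The parameter $\alpha$ is a fixed, unknown point of the unit simplex $\Gamma$. We identify it with its first $d=r-1\ge1$ coordinates.

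**Assumption 1.** The noise is i.i.d. with an unknown density, from which we can draw independent samples.

**Assumption 2.** The goal set $\mathcal G$ and the safe set $\mathcal Z\supseteq\mathcal G$ are bounded Boolean combinations of $F$ half-spaces. The matrices and sets have rational descriptions.

Let the integer $D\ge1$ bound $|\cdot|$ on $\mathcal Z$ and $\mathcal U$, as well as the induced norms of all $A_i$ and $B_i$.

### Reach-Avoid Planning Problem

**Definition 1.** A *controller* is a measurable rule that draws $u_k\in\mathcal U$ given the history. It has finite *memory* $\mathcal M$ if it starts from a fixed $\mathsf m_0\in\mathcal M$ and draws $(u_k,\mathsf m_{k+1})$ from a distribution determined by $(k,x_k,\mathsf m_k)$. It then uses $\log_2|\mathcal M|$ bits.

Let $V(x_0,\alpha,c)$ be the probability that controller $c$ reaches $\mathcal G$ from $x_0$ within $K$ steps without first leaving $\mathcal Z$. The best possible guarantee is
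$$V^\star=\sup_c\inf_{\alpha\in\Gamma}V(x_0,\alpha,c), \tag{2}$$
where $c$ may use unlimited memory and may depend on the true noise density.

**Formal problem.** Given $x_0$ and $\varepsilon,\beta\in(0,1)$, compute $c$ and $\lambda$ such that $\inf_\alpha V(x_0,\alpha,c)\ge\lambda\ge V^\star-\varepsilon$ with confidence $1-\beta$.

### Regular Densities

For a density $p$, let $p_t=p(\cdot-t)$ and $h(t)=H(p,p_t)$. The function $h$ is continuous, even, and subadditive.

**Definition 2.** Let $\kappa\ge1$ and $\gamma,\sigma\in(0,1]$. The density $p$ is *$(\kappa,\gamma,\sigma)$-regular* if

1. $h(t)\le1/6$ whenever $|t|\le\sigma$, and
2. $h(st)\le\kappa s^\gamma h(t)$ for all $s\in[0,1]$ whenever $h(t)\le1/6$.

The first condition fixes the scale of the noise. The second concerns its shape and is invariant under invertible linear maps.

**Lemma 1.**

(a) Suppose that $\sqrt p$ is weakly differentiable with Fisher information $I=4\int\|\nabla\sqrt p\|^2<\infty$, and that some Euclidean ball of radius $\varsigma$ has mass at least $3/4$. Then $p$ is regular with $\gamma=1$, $\kappa=\max\{1,5\varsigma\sqrt I\}$, and $\sigma=\min\{1,1/(3\sqrt{nI})\}$.

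(b) If $h(t)/|t|^\gamma$ is bounded above and away from zero near $t=0$, then $p$ is regular with this $\gamma$, for some $\kappa$ and $\sigma$.

(c) Every density is a limit in total variation of densities as in (a).

Part (a) covers finite Gaussian mixtures and Laplace, Student, and Cauchy noise. Part (b) covers uniform noise on a box, with $\gamma=1/2$. All proofs omitted from the main text are in the appendices.

We state bounds in terms of
$$\Lambda=\log_2\frac{2\kappa KDF}{\sigma\varepsilon}.$$
Constants in $O(\cdot)$ depend only on $n,m,d,\gamma$.

## 3 Finite-State Abstraction

The method takes $(\kappa,\gamma,\sigma)$ as inputs. Soundness will not depend on their being correct. Set
$$\varepsilon_0=\frac{\varepsilon}{10},\qquad\tau=\frac{\varepsilon_0^2}{32K},\qquad\varrho=\frac{4rD^2}{Q}, \tag{3}$$
where the integer $Q=2^{O(\Lambda)}$ is chosen so that $\kappa(\varrho/\sigma)^\gamma\le2^{-n-2}\tau$.

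### States

Take the $F$ hyperplanes of Assumption 2 and the axis-parallel hyperplanes at the multiples of $1/Q$ in $[-D,D]$. There are $G=F+n(2DQ+1)$ in total. Their sign patterns divide $\mathbb R^n$ into at most $(2G+1)^n$ convex faces. The faces inside $\mathcal Z$ are the *regions*.

The state set $S$ consists of the regions and a state $s_{\rm out}$ for $\mathbb R^n\setminus\mathcal Z$. Let $T:\mathbb R^n\to S$ be the induced map, and fix a point $\bar x_s$ in each region $s$. A path starts in $T(x_0)$. It stops after $K$ steps, in $s_{\rm out}$, or in a region inside $\mathcal G$. In the last case it is *successful*.

### Actions and Parameters

Each grid cube of side $1/Q$ that meets $\mathcal U$ gives an action $a$, with an input $\bar u_a$ chosen in the intersection. The parameter grid is $\Theta=\Gamma\cap Q^{-1}\mathbb Z^d$. The noise-free successor
$$z(s,a,\theta)=A(\theta)\bar x_s+B(\theta)\bar u_a$$
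is affine in $\theta$. Its linear part $\Phi_{s,a}$ has columns of norm at most $4D^2$. Hence, if $T(x)=s$, $|u-\bar u_a|\le1/Q$, and $|\alpha-\theta|\le1/Q$, then
$$|A(\alpha)x+B(\alpha)u-z(s,a,\theta)|\le(2D+4dD^2)/Q\le\varrho. \tag{4}$$

## 4 PAC Transition Probabilities via Sampling

Let $P_z$ be the law of $T(z+\eta)$. From samples $\eta^{(1)},\dots,\eta^{(N)}$, we estimate it by
$$\hat P_z(s)=\frac{1-\tau}{N}\,\#\{\iota:T(z+\eta^{(\iota)})=s\}+\frac{\tau}{|S|}. \tag{5}$$

**Lemma 2.** Suppose that
$$N\ge32\tau^{-2}\big(|S|\ln2+n\ln(2NG+1)+\ln(8/\beta)\big). \tag{6}$$
Then the event $\mathcal E$ that $\mathrm{TV}(\hat P_z,P_z)\le2\tau$ for all $z\in\mathbb R^n$ has probability at least $1-\beta$.

Each $\theta\in\Theta$ defines an MDP with transitions $\hat P_\theta(s,a)=\hat P_{z(s,a,\theta)}$. A *policy* $\pi$ draws actions given the abstract history, without knowing $\theta$. We denote its success probability by $\hat V(\theta,\pi)$.

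To certify the discretization without assumptions on the noise, we measure its effect on the data:
$$\hat\tau=\max\{\mathrm{TV}(\hat P_z,\hat P_{z'}):|z-z'|\le\varrho\}. \tag{7}$$
This maximum is found by enumerating the faces of an arrangement of $2NG+2n$ hyperplanes in $\mathbb R^{2n}$. Only near-optimality needs the next assumption.

**Assumption 3.** The noise distribution is within total variation $\tau$ of some $(\kappa,\gamma,\sigma)$-regular density $p$, which need not be known.

**Theorem 1 (PAC abstraction).** On the event $\mathcal E$, the following hold.

1. For every policy $\pi$, the controller $c$ that runs $\pi$ on the states $T(x_k)$ and applies the inputs $\bar u_a$ satisfies
$$\inf_\alpha V(x_0,\alpha,c)\ge\min_{\theta\in\Theta}\hat V(\theta,\pi)-K(2\tau+\hat\tau).$$
2. Under Assumption 3, we have $\hat\tau\le7\tau$ and $\sup_\pi\min_{\theta\in\Theta}\hat V(\theta,\pi)\ge V^\star-6K\tau$.

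## 5 Compressing the Likelihood

We now build a small memory from which the probability of a path can be approximately recovered, for all $\theta$ at once. We use the constants
$$E=1+\lceil d\log_2(2Q)\rceil,\quad R_0=\frac{E|\Theta|}{\varepsilon_0},\quad\chi=\frac{\varepsilon_0}{16dR^2},\quad w=\big\lceil2d(\kappa/\chi)^{1/\gamma}\big\rceil, \tag{8}$$
where $R$ is the least positive integer with $R^2\ge\max\{E,\ln(2R_0^2)\}$. Note that $R^2=O(\Lambda)$.

### Clustering the Candidate Parameters

For a nonempty $C\subseteq\Theta$, let $\mathcal D(C)=(C-C)\cup\{\mathbf e_1/Q,\dots,\mathbf e_d/Q\}$, where the $\mathbf e_j$ are the unit vectors. Define
$$\mathrm{vol}(C)=\max\{|\det(v_1,\dots,v_d)|:v_j\in\mathcal D(C)\}\in[Q^{-d},2^d].$$
Fix a maximizer and call it the *basis* of $C$. By Cramer's rule, every element of $C-C$ has coordinates in $[-1,1]$ in this basis. So $C$ lies in a cube of side one in these coordinates.

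Split this cube into $w^d$ equal subcubes, called *clusters*. Choose a representative from $C$ in each cluster that meets $C$, and let $q_C(\theta)$ be the representative of $\theta$.

**Lemma 3.** If $\emptyset\neq C'\subseteq C$ and $\mathrm{vol}(C')>\mathrm{vol}(C)/2$, then for every $\theta\in C$, the coordinates of $\theta-q_C(\theta)$ in the basis of $C'$ are at most $2d/w$ in absolute value.

*Proof.* In the basis of $C$, the coordinates are at most $1/w$. Since $\mathcal D(C')\subseteq\mathcal D(C)$, Cramer's rule shows that each basis vector of $C$ has coordinates at most $\mathrm{vol}(C)/\mathrm{vol}(C')<2$ in the basis of $C'$. ∎

The error of clustering at a state-action pair is
$$e_C(s,a)=\max_{\theta\in C}H\big(\hat P_\theta(s,a),\hat P_{q_C(\theta)}(s,a)\big).$$
Put $\upsilon=4\sqrt\tau$. For each $C$, we label every pair *light* or *heavy* so that
$$\text{light}\ \Rightarrow\ e_C(s,a)\le\chi/3+\upsilon,\qquad\text{heavy}\ \Rightarrow\ e_C(s,a)>\chi/6+\upsilon. \tag{9}$$
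The overlap allows the labels to be computed in finite precision.

### Memory States

A path is divided into *phases*, each with a candidate set $C$. The first phase has $C=\Theta$. For a step $(s_i,a_i,s_{i+1})$ and $\theta\in C$, let $\mu_i^\theta=\hat P_{q_C(\theta)}(s_i,a_i)$ if the pair is light, and $\mu_i^\theta=\hat P_\theta(s_i,a_i)$ if it is heavy. The *score* of $\theta$ is
$$\ell(\theta)=\prod_i\big\lfloor\mu_i^\theta(s_{i+1})\big\rfloor_\tau,$$
where $i$ ranges over the steps of the phase so far, and $\lfloor\cdot\rfloor_\tau$ rounds down to a power of $1-\tau$.

The *record* of a phase holds the list of its heavy steps and, for its light steps, one accumulated exponent per cluster. Together with $C$, it determines all scores. After each step, we update the record and compute
$$C'=\{\theta\in C:\ell(\theta)\ge\max\nolimits_C\ell/(2R_0^2)\}.$$

- If $\mathrm{vol}(C')\le\mathrm{vol}(C)/2$, a new phase starts with candidate set $C'$.
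- Otherwise, the phase continues with $C$, unless it has more than $900d^2R^2$ heavy steps. In that case, the memory enters an absorbing state $\bot$.

A memory state $\mathsf m$ is either $\bot$ or the sequence of records so far, from which the candidate sets can be recomputed. There are at most $E$ phases, since each new phase halves the volume. Each exponent and each list entry takes $O(\Lambda)$ bits, because $\hat P_z\ge\tau/|S|$. The number of bits is therefore
$$O\big(E(w^d+R^2)\Lambda\big)=O\big(\Lambda^2(\kappa\Lambda/\varepsilon)^{d/\gamma}\big). \tag{10}$$

### Recovering Success Probabilities

Let $\mathcal L_{\mathsf m}(\theta)$ be the product of the scores of $\theta$ over all phases. Set it to zero if $\mathsf m=\bot$ or $\theta$ is not a current candidate. For a path $\omega$, let $\mathsf m(\omega)$ be its final memory state and $\pi[\omega]$ the product of the probabilities that $\pi$ gives to its actions. Define
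$$U(\theta,\pi)=\sum_{\omega\text{ successful}}\pi[\omega]\,\mathcal L_{\mathsf m(\omega)}(\theta).$$

**Theorem 2 (Likelihood compression).** Under Assumption 3 and on the event $\mathcal E$, every history-dependent policy $\pi$ and every $\theta\in\Theta$ satisfy
$$|U(\theta,\pi)-\hat V(\theta,\pi)|\le4\varepsilon_0+K\tau.$$

## 6 Overall Abstraction Method

**1) Create the abstraction.** Draw $N$ samples as in (6), and compute (5), (7), and the memory updates. A *node* is a triple $\mathsf n=(k,s,\mathsf m)$. It is terminal if paths stop there.

**2) Compute a robust policy.** Introduce a variable $f(\mathsf n,a)\ge0$ for each nonterminal node and action. At time zero, let $\mathrm{in}(\mathsf n)$ be one at the initial node and zero elsewhere. Let $\mathrm{in}(k+1,s',\mathsf m')$ be the sum of all $f((k,s,\mathsf m),a)$ for which the step $(s,a,s')$ updates $\mathsf m$ to $\mathsf m'$. Solve the linear program
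$$\begin{aligned}\text{maximize }t\quad\text{subject to}\quad&\textstyle\sum_af(\mathsf n,a)=\mathrm{in}(\mathsf n)&&\text{for all nonterminal }\mathsf n,\\&\textstyle\sum_{k,\,s\subseteq\mathcal G,\,\mathsf m}\mathrm{in}(k,s,\mathsf m)\,\mathcal L_{\mathsf m}(\theta)\ge t&&\text{for all }\theta\in\Theta.\end{aligned} \tag{11}$$
Set $\pi^\star(a\mid\mathsf n)=f(\mathsf n,a)/\mathrm{in}(\mathsf n)$, choosing arbitrarily where the denominator is zero.

**3) Certify the policy.** Compute each $\hat V(\theta,\pi^\star)$ by backward induction over the nodes, and return
$$\lambda=\max\Big\{0,\ \min_{\theta\in\Theta}\hat V(\theta,\pi^\star)-K(2\tau+\hat\tau)\Big\}. \tag{12}$$

**4) Control online.** The controller $c^\star$ stores $\mathsf m$ and the previous state-action pair. On observing $x_k$, it updates $\mathsf m$, draws $a$ from $\pi^\star(\cdot\mid k,T(x_k),\mathsf m)$, and applies $\bar u_a$.

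### Correctness and Near-Optimality

**Theorem 3 (Main result).** Let Assumptions 1 and 2 hold. With probability at least $1-\beta$ over the samples:

1. *(Soundness.)* $V(x_0,\alpha,c^\star)\ge\lambda$ for all $\alpha\in\Gamma$.
2. *(Near-optimality.)* If Assumption 3 holds, then also $\lambda\ge V^\star-\varepsilon$.

The method needs $N=2^{O(\Lambda)}\ln(2/\beta)$ samples. The controller uses $O(\mathsf b)$ bits, where
$$\mathsf b=(\kappa/\varepsilon)^{d/\gamma}\,\Lambda^{2+d/\gamma}.$$
For fixed $n,m,d,\gamma$, synthesis takes time polynomial in $2^{\mathsf b}$, $N$, and the input size, counting arithmetic on the real-valued samples at unit cost.

*Proof.* We work on $\mathcal E$, which has probability at least $1-\beta$ by Lemma 2. Soundness is part 1 of Theorem 1.

For any history-dependent $\pi$, let $f(\mathsf n,a)$ be the sum of $\pi[\omega]\pi(a\mid\omega)$ over the path prefixes $\omega$ that end in $\mathsf n$. This is feasible for (11) with $t=\min_\theta U(\theta,\pi)$. Conversely, induction on $k$ shows that $\pi^\star$ generates the optimal solution of (11) in this way. Thus $\pi^\star$ maximizes $\min_\theta U(\theta,\cdot)$ over all policies.

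Applying Theorem 2 twice, and then part 2 of Theorem 1, gives
$$\lambda\ge V^\star-6K\tau-2(4\varepsilon_0+K\tau)-9K\tau\ge V^\star-\varepsilon.$$

There are $2^{O(\Lambda)}$ states, actions, and grid parameters. The sample and memory bounds thus follow from (6) and (10). The program (11) has rational coefficients and encoding length $2^{O(\mathsf b)}$. Arrangements in fixed dimension can be enumerated in polynomial time, which gives the running time. ∎

**Comparison with the iMDP guarantee.** Part 1 is the guarantee of Badings et al. (2023), without their assumption of an invertible nominal matrix. It extends to general safe and goal sets through polyhedral inner approximations. Part 2 has no counterpart there. It implies that no valid threshold, obtained by any method, exceeds ours by more than $\varepsilon$.

**Arbitrary densities.** The tolerance $\tau$ depends only on $\varepsilon$ and $K$. By Lemma 1(c), every noise density satisfies Assumption 3 once $\kappa$ and $1/\sigma$ are large enough, depending on the density, $\varepsilon$, and $K$. The method is thus complete under Assumptions 1 and 2 alone, although without a uniform rate.

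**Sample complexity.** The sample size is polynomial for fixed dimensions, but it grows at least linearly with the number of regions. We do not claim that it is optimal.

## 7 Analytical Benchmarks

We ask two questions: how much can an iMDP lose, and is our memory necessary?

### Steering with an Unknown Gain

Consider $x_{k+1}=x_k+bu_k+\eta_k$ with unknown $b\in[1,2]$, inputs in $[0,2.1]$, and uniform noise on $[-0.01,0.01]$. Let $x_0=0$, $K=2$, $\mathcal Z=[-1,10]$, and $\mathcal G=[2.95,3.05]$.

**The optimum is one.** The memoryless controller $u_0=1$, $u_1=(3-x_1)/x_1$ is admissible and gives $x_2=3-\eta_0u_1+\eta_1\in\mathcal G$. So Theorem 3, run with valid regularity constants, certifies $\lambda\ge1-\varepsilon$.

**The iMDP certifies zero.** If its intervals are correct, the iMDP threshold also holds against an adversary who chooses $b$ after each input. Let the adversary first choose $b=1$, so that $x_1\le2.11$. If $u_1<0.8$, choosing $b=1$ again gives $x_2<2.92$. Otherwise, one of $x_1+u_1$ and $x_1+2u_1$ is at least $0.4$ away from $3$. The goal is missed in both cases, so the threshold is zero for every partition and sample size.

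### A Model That Forces Large Memory

**Theorem 4 (Memory lower bound).** For every $d\ge1$ there is $c_d>0$ with the following property. For all $\kappa\ge1/c_d$ and $0<\varepsilon\le c_d$, there is a model satisfying Assumptions 1 and 2, with

- $r=d+1$, $n=2d+4$, and $m=3$,
- a $(\kappa,1,\sigma)$-regular noise density of finite Fisher information, and
- $K=\Theta((\kappa/\varepsilon)^d)$ and $\Lambda=O(\log(\kappa/\varepsilon))$,

in which every finite-memory controller with $\inf_\alpha V(x_0,\alpha,c)\ge V^\star-\varepsilon$ uses at least $c_d(\kappa/\varepsilon)^d$ bits. This holds even if the density is known.

In this model, the noise density carries a faint periodic bump. Each observation gives weak evidence about one small cell of the parameter space, and the controller learns only at the end which cell matters.

For $\gamma=1$, Theorems 3 and 4 match up to the factor $\Lambda^{d+2}$. Fixing $\kappa$ shows that a number of memory states polynomial in $K$ and $1/\varepsilon$ is impossible. Fixing $\varepsilon$ shows that, without a bound on $\kappa$, as many as $\Omega(K)$ bits can be needed.

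## 8 Conclusions and Future Work

Keeping the uncertain parameter constant in the abstraction makes PAC certificates near-optimal for regular noise, while they remain sound for all noise. For densities of finite Fisher information, the worst-case memory cost is $(\kappa/\varepsilon)^d$ bits up to polylogarithmic factors.

**Generality.** We do not treat the nondeterministic additive disturbance that Badings et al. (2023) add as an extension of their model. Our lower bound is proved only for $\gamma=1$.

**Scalability.** The worst-case abstraction is too large to build in practice. Constructing only its relevant nodes, and finding the exact power of $\Lambda$, remain open.

## Appendix A: Proofs

### Proof of Lemma 1 (Regular Densities)

Let $p$ be any density with mass at least $3/4$ in a ball of radius $\varsigma$. For $t\ne0$, put $k=\lfloor2\varsigma/\|t\|\rfloor+1$. The ball is disjoint from its translate by $kt$, so $\mathrm{TV}(p,p_{kt})\ge1/2$. Hence $kh(t)\ge h(kt)>1/3$. If $h(t)\le1/6$, then $(k-1)h(t)>1/6$, and so
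$$\|t\|\le12\varsigma\,h(t). \tag{13}$$

For (a), the translation bound for Sobolev functions gives $h(t)\le\sqrt{I/8}\,\|t\|$. This yields condition 1. Together with (13), it gives $h(st)\le5\varsigma\sqrt I\,s\,h(t)$, which is condition 2.

For (b), the upper bound on $h(t)/|t|^\gamma$ extends to all $t$, because $h\le1$. By (13), the set $\{h\le1/6\}$ is bounded and the lower bound extends to it. These two bounds give condition 2, and continuity gives condition 1.

For (c), convolve with a centered Gaussian of vanishing variance. The convolution has finite Fisher information and converges in $L^1$. ∎

### Proof of Lemma 2 (Uniform Estimation)

We use the Vapnik–Chervonenkis inequality (Devroye, Györfi, and Lugosi 1996, Theorem 12.5). If a class of sets picks out at most $\Pi$ subsets of any $N$ points, then all empirical frequencies are within $\tau$ of their probabilities, except with probability at most $8\Pi e^{-N\tau^2/32}$.

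Consider the sets $\{\eta:T(z+\eta)\in S'\}$ for $z\in\mathbb R^n$ and $S'\subseteq S$. For $N$ given points, their abstract states are determined by the position of $z$ relative to $NG$ hyperplanes. Thus $\Pi\le2^{|S|}(2NG+1)^n$, and (6) bounds the failure probability by $\beta$. The uniform term in (5) adds at most $\tau$ in total variation. ∎

### Lifting Abstract Distributions

In this subsection, Assumption 3 and $\mathcal E$ hold. By regularity and the choice of $Q$,
$$h(t)\le2^{-n-2}\tau\qquad\text{for }|t|\le\varrho. \tag{14}$$

For a distribution $\mu$ on $S$, define $\mathrm{Lift}_z\mu$ on $\mathbb R^n$ as follows. Spread the mass $\mu(s)$ uniformly over region $s$, or place it at $\bar x_s$ if $s$ has zero volume. Spread $\mu(s_{\rm out})$ according to $p_z$ conditioned on $\mathbb R^n\setminus\mathcal Z$, or according to any fixed law on that set if it has zero mass. For fixed $z$, lifting preserves $\mathrm{TV}$ and $H$. Also define
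$$\Delta(\mu,\mu')=\Big(1-\sum_{s\ne s_{\rm out}}\sqrt{\mu(s)\mu'(s)}\Big)^{1/2}.$$

**Lemma 4.** For all $z,z'$ and all distributions $\mu,\mu'$ on $S$, we have $\mathrm{TV}(\mathrm{Lift}_z\hat P_z,p_z)\le4\tau$ and
$$H(\hat P_z,\hat P_{z'})\le h(z-z')+\upsilon, \tag{15}$$
$$h(z-z')\le\Delta(\mu,\mu')+H(\mu,\hat P_z)+H(\mu',\hat P_{z'})+\upsilon. \tag{16}$$

*Proof.* Let $\bar p$ be obtained by averaging $p_z$ over each grid cube. By (14),
$$\|p_z-\bar p\|_{L^1}\le Q^n\int_{|t|\le1/Q}\|p-p_t\|_{L^1}\,dt\le\tau.$$
Averaging over regions is a contraction of $L^1(\mathcal Z)$ that fixes $\bar p$, so it moves $p_z$ by at most $2\tau$ in $L^1$. Writing $P_z^\circ$ for the image of $p_z$ under $T$, we get $\mathrm{TV}(\mathrm{Lift}_zP_z^\circ,p_z)\le\tau$. Moreover, $\mathrm{TV}(\hat P_z,P_z^\circ)\le3\tau$, which proves the first claim.

It follows that $H(\mathrm{Lift}_z\hat P_z,p_z)\le\upsilon/2$. The triangle inequality and contraction under $T$ give (15). For (16), apply the triangle inequality along
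$$p_z,\quad\mathrm{Lift}_z\hat P_z,\quad\mathrm{Lift}_z\mu,\quad\mathrm{Lift}_{z'}\mu',\quad\mathrm{Lift}_{z'}\hat P_{z'},\quad p_{z'}.$$
The middle distance is at most $\Delta(\mu,\mu')$, because both lifts have the same conditional law on every region. ∎

### Proof of Theorem 1 (PAC Abstraction)

For part 1, round the $d$ coordinates of $\alpha$ down to obtain $\theta\in\Theta$. Given the continuous history, the next abstract state has law $P_{z'}$, where $|z'-z(s,a,\theta)|\le\varrho$ by (4). This law is within $2\tau+\hat\tau$ of $\hat P_\theta(s,a)$. Stepwise coupling proves the claim.

For part 2, let $|z-z'|\le\varrho$. By (14), $\mathrm{TV}(P_z^\circ,P_{z'}^\circ)\le\tau$. Thus $\hat\tau\le3\tau+\tau+3\tau$.

Now take any controller $c$, and simulate it on the abstraction from the virtual state $x_0$. When $c$ proposes $u$, play an action with $|u-\bar u_a|\le1/Q$. On entering a region, draw a virtual state in it as in the definition of the lift, and pass it to $c$. This procedure does not involve $\theta$, so integrating out its private randomness defines one policy $\pi$ for all $\theta$.

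Under $\theta$, the next virtual state has law $\mathrm{Lift}_z\hat P_z$ with $z=z(s,a,\theta)$, where positions outside $\mathcal Z$ are irrelevant. By Lemma 4, (4), (14), and Assumption 3, this is within $4\tau+\tau+\tau$ of the true next-state law. Hence $\hat V(\theta,\pi)\ge V(x_0,\theta,c)-6K\tau$ for all $\theta\in\Theta\subseteq\Gamma$. ∎

### Proof of Theorem 2 (Likelihood Compression)

**A surrogate process.** Fix $\theta$ and $\pi$. Let $\hat{\mathbb P}$ be the path law under $\hat P_\theta$. Let $\tilde{\mathbb P}$ be the law that instead draws $s_{i+1}$ from $\mu_i^\theta$ whenever the memory is not $\bot$ and $\theta$ is a candidate. Put $e_i=e_C(s_i,a_i)$ at such steps if the pair is light, and $e_i=0$ at all other steps. The two transition laws at step $i$ are within Hellinger distance $e_i$, and $e_i$ is known before $s_{i+1}$ is drawn.

**A good event.** Consider a phase whose candidate set contains $\theta$ and $\theta'$. Let $\tilde\ell$ be the score without rounding, so that $\tilde\ell/2\le(1-\tau)^K\tilde\ell\le\ell\le\tilde\ell$. Put $\Delta_i(\theta')=\Delta(\mu_i^\theta,\mu_i^{\theta'})$. During the phase, the process
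$$\mathbf 1\{\text{current state}\ne s_{\rm out}\}\;\sqrt{\tilde\ell(\theta')/\tilde\ell(\theta)}\;\exp\Big(\sum_i\Delta_i(\theta')^2\Big)$$
is a nonnegative $\tilde{\mathbb P}$-supermartingale that starts at one. Indeed, its one-step factor has conditional mean $(1-\Delta_i^2)e^{\Delta_i^2}\le1$.

By Ville's maximal inequality, it reaches $R_0$ with probability at most $1/R_0$. Call a path *good* if this happens for no phase and no $\theta'$. Good paths have probability at least $1-E|\Theta|/R_0=1-\varepsilon_0$.

On a good path, consider any time at which the state is not $s_{\rm out}$, in a phase with $\theta\in C$. Then $\tilde\ell(\theta')<R_0^2\tilde\ell(\theta)$ for all $\theta'\in C$, so $\theta\in C'$. By induction, $\theta$ remains a candidate. Moreover, each $\theta'\in C'$ has $\tilde\ell(\theta')\ge\tilde\ell(\theta)/(4R_0^2)$, and therefore
$$\sum_i\Delta_i(\theta')^2\le\ln(2R_0^2)\le R^2. \tag{17}$$

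**The error within a phase.** Suppose that, at such a time, $\mathrm{vol}(C')>\mathrm{vol}(C)/2$. Let $v_1,\dots,v_d$ be the basis of $C'$. For the steps of the phase so far, write $\Phi_i=\Phi_{s_i,a_i}$ and
$$g_i=\sum_{j=1}^dh(\Phi_iv_j).$$
We bound the vectors $g=(g_i)$ and $e=(e_i)$ in terms of each other.

For $\theta'\in C'$, inequality (16) gives $h(\Phi_i(\theta'-\theta))\le\Delta_i(\theta')+2e_i+\upsilon$. By (17) and subadditivity, for every $v\in C'-C'$, the vector $(h(\Phi_iv))_i$ has norm at most $2R+4\|e\|+2\upsilon\sqrt K$. By (14), the same bound holds for $v=\mathbf e_j/Q$. Thus
$$\|g\|\le d\big(2R+4\|e\|+2\upsilon\sqrt K\big). \tag{18}$$

Conversely, suppose that $g_i\le1/6$. Regularity then applies to each $\Phi_iv_j$. Lemma 3 and (15) give
$$e_C(s_i,a_i)\le\kappa(2d/w)^\gamma g_i+\upsilon\le\chi g_i+\upsilon.$$
By (9), such a step is light. If instead $g_i>1/6$, then $e_i\le\chi/3+\upsilon$ by the definition of $e_i$. In both cases,
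$$e_i\le2\chi g_i+\upsilon. \tag{19}$$

Substituting (19) into (18) gives $\|g\|\le2dR+8d\chi\|g\|+6d\upsilon\sqrt K$. Since $8d\chi\le1/2$ and $\upsilon\sqrt K=\varepsilon_0/\sqrt2\le1/12$, we obtain
$$\|g\|\le5dR.$$
Every heavy step has $g_i>1/6$, so there are at most $900d^2R^2$ of them. A good path therefore never has memory $\bot$ at a state other than $s_{\rm out}$.

**The total error.** In each phase of a good path, apply these bounds just before its last step. That step itself has $e_i\le\chi/3+\upsilon$. A phase of $k$ steps thus contributes at most $201(\chi dR)^2+2\upsilon^2k$ to $\sum_ie_i^2$. Since there are at most $E\le R^2$ phases, good paths satisfy
$$\sum_ie_i^2\le201(\chi dR^2)^2+2\upsilon^2K\le2\varepsilon_0^2. \tag{20}$$

Let $\mathbb P'$ follow the transitions of $\tilde{\mathbb P}$ until the next step would violate the bound $2\varepsilon_0^2$, and those of $\hat{\mathbb P}$ from then on. By (20), $\mathrm{TV}(\mathbb P',\tilde{\mathbb P})\le\varepsilon_0$.

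Along every path, the squared one-step Hellinger distances between $\mathbb P'$ and $\hat{\mathbb P}$ sum to at most $2\varepsilon_0^2$. Backward induction on the affinity $1-H^2$, using $(1-x)(1-y)\ge1-x-y$, gives $H^2(\mathbb P',\hat{\mathbb P})\le2\varepsilon_0^2$. Hence $\mathrm{TV}(\tilde{\mathbb P},\hat{\mathbb P})\le3\varepsilon_0$.

Finally, every successful path has $\pi[\omega]\mathcal L_{\mathsf m(\omega)}(\theta)\le\tilde{\mathbb P}(\omega)$. If it is good, the left side is at least $(1-\tau)^K\tilde{\mathbb P}(\omega)$. So $U(\theta,\pi)$ is within $\varepsilon_0+K\tau$ of the success probability under $\tilde{\mathbb P}$, and the theorem follows. ∎

## Appendix B: Proof of the Memory Lower Bound

In this appendix, constants depend only on $d$. The construction uses a small $\delta\in(0,1/2]$, an integer $\nu\ge2$, and an integer $\Xi\ge\sqrt J$, all chosen at the end. Here
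$$J=\nu^d,\qquad W=1/(4\nu),\qquad W_0=W^2/J.$$

### The Noise

Let $\psi_a(t)=a^{-1}\cos^2(\pi t/2a)$ on $[-a,a]$. This density has Fisher information $\pi^2/a^2$. Put $\varphi(y)=\prod_{j=1}^d\psi_\Xi(y_j)$. Since $\Xi$ is an integer, the integer translates of $\varphi$ sum to one. Thus **every translate of $\varphi$ is uniform modulo $\mathbb Z^d$**.

Fix a smooth function $b_0\not\equiv0$ supported in $[-1,1]^d$, with $|b_0|\le1$ and $\int b_0=0$. Let $b$ be the $\mathbb Z^d$-periodization of $b_0(\cdot/W)$, and put $f=1+\delta b$. Then $\varphi(\cdot-t)f(\cdot-t')$ is a density for all $t,t'$.

We use one estimate twice. Since $f\le2$ and $H^2$ is subadditive over products, shifting only the factor $\varphi$ by $t$ moves the joint law of $J+1$ independent samples by at most
$$O(|t|\sqrt J/\Xi) \tag{21}$$
in Hellinger distance. The same holds without the factor $f$.

### The Model

The parameter $\theta$ ranges over the simplex $\{\theta\ge0:\sum_j\theta_j\le d\}$, which contains $[0,1]^d$. The state is $(y,o,v)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^4$. The input is $(1,u',u'')\in\{1\}\times[0,1]\times[-1,1]$. The next state is
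$$\begin{aligned}y^+&=\theta\cdot1+\eta^y,&v_1^+&=u'+\eta^1,&v_3^+&=o_1-\theta_1v_1+\eta^3,\\o^+&=\theta u'+\xi,&v_2^+&=v_1+\eta^2,&v_4^+&=u''+\eta^4.\end{aligned}$$
This has the form (1). The noise terms are independent. The density of $\eta^y$ is $\varphi f$, that of $\eta^1$ is $\psi_{W_0}$, and every other coordinate has density $\psi_W$.

Let $x_0=0$, $K=J+2$, and $D=\Xi+4d+4$. The state never leaves $[-D,D]^n$. Within this box, set
$$\mathcal G=\{v_2\ge\tfrac34,\ v_3v_4\ge0\},\qquad\mathcal Z=\mathcal G\cup\{v_2\le\tfrac14,\ \mathrm{dist}(v_1,\{0,1\})\le W_0\}.$$
These sets are Boolean combinations of $O(1)$ half-spaces.

### Reduction to a Betting Game

A successful run must use $u'\le2W_0$ until some step $k\le J$, called the *query*, at which $u'\ge1-2W_0$. The outcome is then decided at time $k+2$.

Define an ideal game in which the query is the first step with $u'>2W_0$, or step $J$ if there is no earlier one. Replace $\theta u'$ by $0$ before the query and by $\theta$ at the query. Replace $\theta_1v_1$ by $0$ up to and including the query, and by $\theta_1$ at the next step. The game is won if $v_3v_4\ge0$ at time $k+2$.

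While the real run can still succeed, these replacements change each step by $O(W_0/W)$ in total variation. The real success probability is therefore at most the ideal one plus $O(W)$. The reverse bound also holds for a controller that plays $u'=0$ before step $J$ and $u'=1$ at step $J$.

In the ideal game, the controller reads a prefix of independent samples $y_1,\dots,y_J$ with density $(\varphi f)(\cdot-\theta)$. After the query, it sees $o=\theta+\xi$ and one more such sample $y_*$. Its next input, together with $\eta^4$, determines a bet $X=\operatorname{sign}(v_4^+)$. The final value of $v_3$ is $\xi_1+\eta^3$. So the winning probability is
$$\tfrac12+\tfrac12\mathbb E[X\phi(\xi_1)],\qquad\text{where }\phi(t)=\mathbb E\operatorname{sign}(t+\eta^3).$$
We call $\mathbb E[X\phi(\xi_1)]$ the *advantage*. Note that $\mathbb E\phi(\xi_1)=0$.

Define
$$\bar b(y)=\mathbb E[\phi(\xi_1)b(y+\xi)],\qquad Y=\sum_{i=1}^J\bar b(y_i-o).$$
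Both $b$ and $\bar b$ are periodic, have mean zero, and are bounded by one. Modulo $\mathbb Z^d$, both vanish outside the cube $[-2W,2W]^d$, which has volume $1/J$. On this cube, $\bar b$ is a rescaling of a function that depends only on $d$. That function is nonzero, because it is a convolution of two nonzero compactly supported functions, whose Fourier transforms are entire.

Suppose that the $y_i-o$ are independent and uniform modulo $\mathbb Z^d$. Exactly one of them lies in the cube with probability at least $1/e$. Thus, for a constant $c_1>0$,
$$\mathbb E|Y|\ge c_1,\qquad\mathbb EY^2\le1. \tag{22}$$
If, in addition, $\xi$ is independent of these differences and $X$ jointly, then expanding the product gives
$$\Big|\,\mathbb E\Big[X\phi(\xi_1)\prod_{i=1}^Jf(y_i-o+\xi)\Big]-\delta\,\mathbb E[XY]\,\Big|\le(1+\delta/J)^J-1-\delta\le\delta^2. \tag{23}$$

### Controllers with Full Memory

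Read all $J$ samples, query, and bet $X=\operatorname{sign}Y$, breaking ties by $+1$. Given $\xi$, the $y_i-o$ have density $f(\cdot+\xi)$ modulo $\mathbb Z^d$, whatever the value of $\theta$. The advantage therefore equals the first expectation in (23). By (22),
$$V^\star\ge\tfrac12+\tfrac12(c_1\delta-\delta^2)-O(W). \tag{24}$$

### Controllers with Small Memory

Let $c$ have memory $\mathcal M$, and let $k$ be its query time. Define the *message* $M$ to consist of $k$ and the values of $\mathsf m$ and $v$ at time $k+1$. Including $v$ accounts for anything that the controller stores in the physical state. In the ideal game, $M$ is generated from $y_1,\dots,y_J$, and $X$ from $(M,y_*,o)$, by kernels that do not depend on $\theta$.

Given the past, $v$ has density at most $W_0^{-4}$. So, given the samples, $M$ has density at most $e^\Upsilon$ relative to the uniform law on $\{0,\dots,J\}\times\mathcal M\times[-D,D]^4$, where
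$$\Upsilon=\ln|\mathcal M|+O(\ln(J\Xi)).$$

Draw $\theta$ uniformly from $[0,1]^d$. The joint density of $\xi$, $o$, and the samples is the density of $\xi$ times
$$\mathbf 1_{[0,1]^d}(o-\xi)\prod_{i\in\{1,\dots,J,*\}}\varphi(y_i-o+\xi)\,f(y_i-o+\xi).$$
We make three changes, each of which costs $O(W)$ in total variation.

1. Replace the indicator by $\mathbf 1_{[0,1]^d}(o)$, using $|\xi|\le W$.
2. Replace each $\varphi(y_i-o+\xi)$ by $\varphi(y_i-o)$, using (21).
3. Remove the factor $f$ of $y_*$, which costs at most $\delta/J$.

By (23), the average advantage is at most $\delta\,\mathbb E_1[XY]+\delta^2+O(W)$. Here, under $\mathbb E_1$, the vector $o$ is uniform on $[0,1]^d$, and given $o$ the samples are independent with density $\varphi(\cdot-o)$.

Let $\mathbb E_0$ instead draw the samples from $\varphi$, independently of $o$. By (21), the two laws are at Hellinger distance $O(\sqrt J/\Xi)$. By (22), $Y$ has second moment at most one under both. The Cauchy–Schwarz inequality thus gives
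$$\mathbb E_1[XY]\le\mathbb E_0[XY]+O(\sqrt J/\Xi).$$

Now $\mathbb E_0[XY]=\mathbb E_0Z$, where
$$Z=\sum_{i=1}^JG_M(y_i),\qquad G_M(y)=\int_{[0,1]^d}\mathbb E_0[X\mid M,o]\;\bar b(y-o)\,do.$$
For each fixed message, this function has mean zero under $\varphi$ and is bounded by $1/J$. The density bound on $M$ and Hoeffding's lemma give $\mathbb E_0e^{tZ}\le e^{\Upsilon+t^2/(2J)}$ for all $t>0$. By Jensen's inequality and optimization over $t$, we get $\mathbb E_0Z\le\sqrt{2\Upsilon/J}$. Since the worst case over $\theta$ is at most the average,
$$\inf_\theta V(x_0,\theta,c)\le\tfrac12+\tfrac\delta2\Big(\sqrt{2\Upsilon/J}+O(\sqrt J/\Xi)+\delta\Big)+O(W). \tag{25}$$

### Choosing the Constants

Set $\delta=4\varepsilon/c_1$, which is at most $c_1/16$ for small $\varepsilon$. Take $\Xi=\lceil C_1\sqrt J\rceil$, with $C_1$ so large that the term $O(\sqrt J/\Xi)$ in (25) is at most $c_1/8$.

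The Fisher information of $\varphi f$ is at most
$$8\int f\,\|\nabla\sqrt\varphi\|^2+8\int\varphi\,\|\nabla\sqrt f\|^2=O(\Xi^{-2}+\delta^2W^{d-2}).$$
After rescaling each noise coordinate to $[-1,1]$, the total Fisher information is $O(1+\delta^2\nu^2)$. By Lemma 1(a) and linear invariance, condition 2 of Definition 2 holds with $\gamma=1$ and constant $O(1+\delta\nu)$. This is at most $\kappa$ if $\nu=\lfloor c_2\kappa/\varepsilon\rfloor$ for a small constant $c_2$, and $\kappa$ is large. Lemma 1(a), applied without rescaling, gives condition 1 with $1/\sigma$ polynomial in $\nu$. Hence $K=\Theta((\kappa/\varepsilon)^d)$ and $\Lambda=O(\log(\kappa/\varepsilon))$.

Finally, suppose that $\log_2|\mathcal M|<c_d(\kappa/\varepsilon)^d$. For small enough $c_d$, we have $\sqrt{2\Upsilon/J}\le c_1/8$. Subtracting (25) from (24) gives
$$V^\star-\inf_\theta V(x_0,\theta,c)\ge\tfrac5{16}c_1\delta-O(W)=\tfrac54\varepsilon-O(\varepsilon/\kappa)>\varepsilon$$
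for $\kappa\ge1/c_d$. This proves Theorem 4. ∎
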